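\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb R}

\title{The number of switches needed for Blackwell approachability in
controlled Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player steers the average reward of an ergodic controlled Markov chain to a
compact convex set in $\R^d$ against an adversary, holding one stationary
strategy at a time. We ask how often he must switch in the first $n$ steps.
The answer is governed by the Lebesgue number $\rho$, in Hilbert's projective
metric, of the cover that appears in Blackwell's condition. If $\rho=\infty$,
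no switch is needed. If $0<\rho<\infty$, the number needed is of order
$\log n$, and the best constant lies between $1/\rho$ and
$(d+1)/\log\cosh(\rho/2)$. If $\rho=0$, then $O(\log n)$ switches never
suffice, although any larger order does when the set is approachable. In this
last case, for semialgebraic sets, a polynomial rate of convergence costs
polynomially many switches. A second number gives the same classification for
schemes that fix each holding time in advance.
\end{abstract}

\noindent\textbf{Key words:} controlled Markov chains, Blackwell
approachability, switching, Hilbert's projective metric, barrier functions

\section{Introduction}

A controller who has to meet several long run specifications under unknown
disturbances may also want to leave his policy alone most of the time, since
every change has to be computed, communicated and installed. The first
requirement is the subject of Blackwell's theory of
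approachability~\cite{blackwell}. We study what the second adds to it. For
controlled Markov chains, Shimkin and Shwartz~\cite{shimkin} revise the policy
at each return to a fixed state, which makes on the order of $n$ revisions in
$n$ steps. Milman~\cite{milman} uses windows of growing length, and Kalathil
et al~\cite{kalathil} revise at every step in a Stackelberg model.
Kamal~\cite{kamal} attaches to each point outside the target a stationary
strategy and a radius within which it remains usable. The strategy is then
held, on the re--scaled clock $\log n$, for a time proportional to the radius.
Since the radius vanishes at the target, the number of revisions grows faster
than $\log n$. This raises a question that seems not to have been considered:
for which targets can the re--scaled holding times be kept from shrinking, on
average, and how few switches are then enough?

The closest results we know are in online learning. Chen et al~\cite{chen}
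show that the minimax regret of online convex optimization with $K$ switches
in $T$ rounds is of order $T/\sqrt K$; see~\cite{altschuler,sherman} for
oblivious adversaries. These are worst case bounds over a class of problems
with a fixed horizon, and they do not tell the cheap targets from the
expensive ones. We give a necessary and sufficient condition for $O(\log n)$
switches, valid for every ergodic model and every compact convex target $D$.
The radius within which a strategy remains usable has to be measured on the
half--spaces containing $D$, in Hilbert's projective metric. If $\rho(D)$ is
the worst such radius and $\sigma(D)$ is the least number of switches per unit
of $\log n$, then
\[
\frac1{\rho(D)}\le\sigma(D)\le\frac{\dim D+1}{\log\cosh(\rho(D)/2)}.
\]
The lower bound is attained for every value of $\rho(D)$. For small $\rho(D)$
the upper bound is sharp up to an absolute constant. We also treat schemes
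which, like Kamal's, fix each holding time in advance. The distinction is that
between event--triggered and self--triggered control~\cite{heemels}, and it
matters already in a $2\times3$ repeated game.

Our scheme switches whenever a barrier function on the cone over $D$ has
dropped by a fixed amount. The passage to the cone is used by Abernethy et
al~\cite{abh}. The count of switches is modelled on the count of steps in
interior point methods~\cite{nesterov}, whose barriers were brought to online
learning in~\cite{ahr}. Switching when a logarithmic potential has moved is
familiar from linear bandits~\cite{abbasi}.

Section~\ref{basic} fixes the model and defines $\rho(D)$.
Section~\ref{barrier} relates the barrier to Hilbert's metric, and
Section~\ref{schemes} builds the schemes on this relation.
Section~\ref{number} gives the lower bounds and ends with the main result,
Theorem~\ref{main}. Section~\ref{examples} contains the examples, and
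Section~\ref{conclusion} lists some open points.

\section{Basic setup}\label{basic}

\emph{The model.}\ \ We use the model of~\cite{kamal}. The state space $S$ and
the action spaces $U^p$, $U^a$ are finite. At step $t=0,1,\ldots$ the player
and the adversary know the history, including the current state $\theta_t$,
and choose actions $u_t$, $v_t$ independently given this history. The reward
is $\kappa(\theta_t,u_t,v_t)\in\R^d$, and the next state has law
$p(\cdot\,|\,\theta_t,u_t,v_t)$. Put
\[
x_n:=\frac1n\sum_{t<n}\kappa(\theta_t,u_t,v_t),\qquad
X_n:=(n,nx_n)\in\R^{1+d},\qquad X_0:=0.
\]
A \emph{strategy} is a map from states to mixed actions. We write $\Pi^p$ and
$\Pi^a$ for the two sets of strategies.

\begin{assumption}
Under every pair in $\Pi^p\times\Pi^a$ the chain is irreducible.
\end{assumption}

The stationary mean reward $\bar\kappa(\pi,\pi^a)$ is then a continuous
rational function of the pair. Define the compact set
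\[
R(\pi):=\{\bar\kappa(\pi,\pi^a):\pi^a\in\Pi^a\}.
\]
The target $D\subset\R^d$ is nonempty, compact and convex. Its closed
$\delta$--neighbourhood is denoted by $D_\delta$.

\emph{Schemes.}\ \ A \emph{scheme} consists of stopping times
$0=s_0<s_1<\cdots$, possibly finite in number, and of strategies chosen at
these times as functions of the history. The strategy chosen at $s_k$ is held
at steps $s_k,\ldots,s_{k+1}-1$. The number of switches up to time $n$ is
$N(n):=\#\{k\ge1:s_k\le n\}$. The scheme is \emph{committed} if $s_{k+1}$ is
determined at time $s_k$, as it is in~\cite{kamal}. The adversary may use any
history dependent rule. A scheme \emph{approaches} $D$ if $\dist(x_n,D)\to0$
a.s., for every initial state and every adversary.

\emph{Main goal.}\ \ Let $\sigma(D)$ be the infimum of the numbers $c$ such
that some scheme approaches $D$ with $\limsup N(n)/\log n\le c$ a.s., for
every initial state and every adversary. Here $\inf\emptyset=\infty$. Define
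$\sigma^\circ(D)$ in the same way with committed schemes. We want to estimate
these two numbers.

\emph{The numbers $\rho(D)$ and $\rho^\circ(D)$.}\ \ Write $\hat x:=(1,x)$. We
identify an affine function $f$ on $\R^d$ with the linear function on
$\R^{1+d}$ for which $f(\hat x)=f(x)$. Thus $f(X_n)=nf(x_n)$.
\emph{Blackwell's condition} says that every affine function which is
nonnegative on $D$ is nonnegative on some $R(\pi)$. It characterizes the
approachable convex sets when switching is free~\cite{shimkin}.

For an affine $f$ that is positive on $D$, and for $\rho>0$, let
\[
B(f,\rho):=\{g\text{ affine}:\ f\le g\le e^\rho f\text{ on }D\}.
\]
Up to positive multiples, this is the ball of radius $\rho$ about $f$ in
Hilbert's projective metric $\log\max_D(g/f)+\log\max_D(f/g)$, which is only a
pseudometric on rays if $D$ has no interior. Consider two conditions on
$\pi\in\Pi^p$:
\begin{align}
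g(r)&\ge0&&\text{for all }g\in B(f,\rho),\ r\in R(\pi);\label{free}\\
f(r')+(g-f)(r)&\ge0&&\text{for all }g\in B(f,\rho),\ r,r'\in R(\pi).
\label{comm}
\end{align}
Let $\rho(D)$ be the supremum of the $\rho>0$ such that, for every $f$
positive on $D$, some $\pi$ satisfies~\eqref{free}. Put $\rho(D)=0$ if there
is no such $\rho$. Define $\rho^\circ(D)$ in the same way from~\eqref{comm}.
Taking $r'=r$ shows that $\rho^\circ(D)\le\rho(D)$.

Under Blackwell's condition the sets $\{f:f\ge0\text{ on }R(\pi)\}$ cover the
positive affine functions, and $\rho(D)$ is the Lebesgue number of this cover.
For example, let $D$ be a $d$--dimensional simplex with facet inequalities
$f_j\ge0$. Then $f=\sum_jw_jf_j$ with unique weights $w_j>0$, and the members
of $B(f,\rho)$ have weights in $[w_j,e^\rho w_j]$. So~\eqref{free} reads
\begin{equation}\label{simplex}
\sum_jw_j\bigl(f_j(r)^+-e^\rho f_j(r)^-\bigr)\ge0
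\quad\text{for all }r\in R(\pi).
\end{equation}
In words, Blackwell's condition must survive when violations of the
constraints are overweighted by the factor $e^\rho$.

\begin{lemma}\label{infinite}
Each of $\rho(D)=\infty$ and $\rho^\circ(D)=\infty$ is equivalent to the
existence of a $\pi$ with $R(\pi)\subset D$.
\end{lemma}

\begin{proof}
Such a $\pi$ always satisfies~\eqref{comm}. Conversely, let $\rho(D)=\infty$
and take $f=1$. The sets of $\pi$ satisfying~\eqref{free} are nonempty,
compact and decreasing in $\rho$. For $\pi$ in their intersection, every
affine function that is at least $1$ on $D$ is nonnegative on $R(\pi)$. By
separation, $R(\pi)\subset D$.
\end{proof}

\begin{lemma}\label{thicken}
If $\rho>\rho(D)$, then $\rho>\rho(D_\delta)$ for all small $\delta>0$. The
same holds for $\rho^\circ$.
\end{lemma}

\begin{proof}
Take $\rho(D)<\rho_1<\rho_2<\rho$. There is an $f$ such that every $\pi$
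violates~\eqref{free} for some $g\in B(f,\rho_1)$. Adding a small multiple of
$f$ to $g$, we may assume that $f<g<e^{\rho_2}f$ on $D$. By continuity of
$\bar\kappa$, the same $g$ serves for all nearby $\pi$, so finitely many $g$
serve for all of $\Pi^p$. For small $\delta$ these satisfy
$0<f<g<e^{\rho_2}f$ on $D_\delta$. Hence $\rho(D_\delta)\le\rho_2$. The
argument for~\eqref{comm} is identical.
\end{proof}

\emph{Averaging.}\ \ The dynamics enter only through the next lemma. It is a
pathwise form of the estimates of Mannor and Tsitsiklis~\cite{mannor}, and we
prove it for completeness.

\begin{lemma}\label{average}
There is a constant $c_0$ such that, with $e_n:=c_0\sqrt{n\log n}$, the
following holds a.s.\ for all large $n$ and all $a\le n$. If the player holds
$\pi$ at steps $a,\ldots,n-1$, then
\[
|X_n-X_a-(n-a)\hat r|\le e_n\quad\text{for some }r\in R(\pi).
\]
If the adversary holds $\pi^a$ at the same steps, one may take
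$r=\bar\kappa(\pi,\pi^a)$.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the strategy held at step $t$, and let $q_t$ be the conditional
law of $v_t$. For fixed $\theta,u,v$, each of
\begin{gather*}
1_{\{\theta_t=\theta\}}\bigl(1_{\{v_t=v\}}-q_t(v)\bigr),\qquad
1_{\{\theta_t=\theta,\,v_t=v\}}\bigl(1_{\{u_t=u\}}-\pi_t(u|\theta)\bigr),\\
1_{\{\theta_{t+1}=\theta\}}-p(\theta|\theta_t,u_t,v_t)
\end{gather*}
is a martingale difference bounded by $1$. By Azuma's inequality and the
Borel--Cantelli lemma, a.s.\ for large $n$ all their partial sums up to time
$n$ are at most $3\sqrt{n\log n}$ in absolute value. Write $\approx$ for
equality up to a fixed multiple of $\sqrt{n\log n}$.

Let $m(\theta)$, $m(\theta,v)$ and $m(\theta,u,v)$ count occurrences at steps
$a,\ldots,n-1$. If the adversary holds a strategy, call it $\pi^a$. Otherwise
choose $\pi^a$ with $m(\theta,v)=m(\theta)\pi^a(v|\theta)$. In both cases
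\[
m(\theta,u,v)\approx m(\theta)\pi(u|\theta)\pi^a(v|\theta).
\]
Hence the row vector $m=(m(\theta))$ satisfies $m\approx mP$, where $P$ is the
transition matrix of $(\pi,\pi^a)$. If $\eta$ is its stationary law, then
\[
(m-(n-a)\eta)(I-P+\mathbf 1\eta)=m(I-P)\approx0.
\]
The inverse of $I-P+\mathbf 1\eta$ is continuous on the compact set
$\Pi^p\times\Pi^a$, and so is bounded. Thus $m\approx(n-a)\eta$, and summing
the rewards gives the result.
\end{proof}

\section{A barrier result}\label{barrier}

This section shows that a strategy satisfying~\eqref{free} can be held until a
barrier function has dropped by a fixed amount. Throughout, $\rho>0$ is fixed.

\emph{The barrier.}\ \ Let $C:=\{t\hat x:t\ge0,\ x\in D\}$. Let $E$ be its
linear span and $\nu:=\dim E=\dim D+1$. Interiors are taken in $E$. With
$C^*\subset E$ the dual cone, define
\[
F(Z):=\log\int_{C^*}e^{-\langle y,Z\rangle}\,\mathrm dy,\qquad Z\in E.
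\]
This is the logarithm of the characteristic function of the cone;
see~\cite{guler}. It is lower semicontinuous, finite and smooth on $\inte C$,
and infinite elsewhere. The formula gives a constant $c_1$ such that
\begin{equation}\label{Fbounds}
F(Z+A)\le F(Z)\quad(A\in C),\qquad F(Z)\ge-\nu\log|Z|-c_1.
\end{equation}
For $Z\in\inte C$, let $y$ have density proportional to
$e^{-\langle y,Z\rangle}$ on $C^*$, and put
\[
f_Z(Y):=\mathbb E\langle y,Y\rangle,\qquad
\langle Y,Y'\rangle_Z:=\operatorname{Cov}
\bigl(\langle y,Y\rangle,\langle y,Y'\rangle\bigr).
\]
On $E$ these are minus the derivative of $F$ at $Z$, and its Hessian. The
linear function $f_Z$ is positive on $C\setminus\{0\}$. Write $\|\cdot\|_Z$
for the Hessian norm.

For $A\in C\setminus\{0\}$ the variable $\langle y,A\rangle$ is nonnegative,
and it has a log--concave density because marginals preserve
log--concavity~\cite{prekopa}. The standard deviation of such a variable is at
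most its mean~\cite{barlow}. Hence
\begin{equation}\label{moment}
\|A\|_Z\le f_Z(A)\qquad(A\in C).
\end{equation}

\emph{The length $L_Z$ and the cone $\Lambda_Z$.}\ \ For $Y\in E$ let
\[
L_Z(Y):=\int_0^1\|Y\|_{Z+tY}\,\mathrm dt
\]
if $Z+Y\in\inte C$, and let $L_Z(Y):=\infty$ otherwise. Define the closed
convex cone
\[
\Lambda_Z:=\{Y\in E:g(Y)\ge0\text{ for all }g\in B(f_Z,\rho)\}.
\]
If $\pi$ satisfies~\eqref{free} for $f_Z$, then $\hat r\in\Lambda_Z$ for all
$r\in R(\pi)$. To see that $\hat r\in E$, let $h$ be an affine function
vanishing on $D$. Then $f_Z+th\in B(f_Z,\rho)$ for all real $t$, so $h(r)=0$.

\begin{lemma}\label{length}
If $L:=L_Z(Y)<\infty$, then $e^{-L}f_Z\le f_{Z+Y}\le e^Lf_Z$ on $C$. The map
$L_Z:E\to[0,\infty]$ is continuous.
\end{lemma}

\begin{proof}
For $A\in C$, the Cauchy--Schwarz inequality and~\eqref{moment} give
\[
\Bigl|\frac{\mathrm d}{\mathrm dt}f_{Z+tY}(A)\Bigr|
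=|\langle Y,A\rangle_{Z+tY}|\le\|Y\|_{Z+tY}\,f_{Z+tY}(A).
\]
Integration proves the first claim. The map $L_Z$ is clearly continuous on the
open set where it is finite. Suppose that $Y_j\to Y$ with $L_Z(Y_j)$ bounded.
By the first claim, the derivative of $F$ is uniformly bounded on the segments
$[Z,Z+Y_j]$. So $F(Z+Y_j)$ is bounded, and $Z+Y\in\inte C$ by lower
semicontinuity. This gives continuity at the remaining points.
\end{proof}

\begin{lemma}\label{drop}
Let $Y\in\Lambda_Z$ and $L_Z(Y)\le\rho/2$. Then
\begin{equation}\label{tanh}
f_{Z+Y}(Y)\ge\tanh\bigl(\rho/2-L_Z(Y)\bigr)\,\|Y\|_{Z+Y}.
\end{equation}
If $L_Z(Y)=\rho/2$, then $F(Z+Y)\le F(Z)-\log\cosh(\rho/2)$.
\end{lemma}

\begin{proof}
Assume $Y\ne0$. Put $L=L_Z(Y)$, $\epsilon=\tanh(\rho/2-L)$ and
\[
g:=f_{Z+Y}-\epsilon\,\frac{\langle Y,\cdot\rangle_{Z+Y}}{\|Y\|_{Z+Y}}.
\]
By~\eqref{moment} and Lemma~\ref{length},
\[
(1-\epsilon)e^{-L}f_Z\le g\le(1+\epsilon)e^Lf_Z\quad\text{on }C.
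\]
The ratio of the two constants is $e^{2L}e^{\rho-2L}=e^\rho$. So a positive
multiple of $g$ lies in $B(f_Z,\rho)$, and $g(Y)\ge0$. This is~\eqref{tanh}.

Now let $L=\rho/2$, and apply~\eqref{tanh} to $tY$ for $0<t\le1$. Since
$\frac{\mathrm d}{\mathrm dt}L_Z(tY)=\|Y\|_{Z+tY}$, we get
\[
F(Z)-F(Z+Y)=\int_0^1f_{Z+tY}(Y)\,\mathrm dt
\ge\int_0^{\rho/2}\tanh(\rho/2-l)\,\mathrm dl.
\]
The last integral equals $\log\cosh(\rho/2)$.
\end{proof}

Under~\eqref{comm}, a single holding time serves for all replies of the
adversary.

\begin{lemma}\label{dropcomm}
Let $\pi$ satisfy~\eqref{comm} for $f=f_Z$. Put $\mu:=\min_{R(\pi)}f$ and
$\epsilon:=\tanh(\rho/4)$. Then $\mu>0$, and $T:=\epsilon^2/\mu$ satisfies
\[
F(Z+T\hat r)\le F(Z)-\epsilon^2/2\quad\text{for all }r\in R(\pi).
\]
\end{lemma}

\begin{proof}
Since~\eqref{comm} implies~\eqref{free}, we have $\mu\ge0$ and $\hat r\in E$.
We claim that $\hat r$ lies in the closed convex set
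\[
\{A-A':A,A'\in C,\ (e^\rho-1)f(A')\le\mu\}.
\]
If not, some linear $h$ is smaller at $\hat r$ than its infimum over this set.
This $h$ is nonnegative and not identically zero on $C$. Scale it so that
$\max_Dh/f=e^\rho-1$. The infimum is then $-\mu$, so $\mu+h(r)<0$. As
$f+h\in B(f,\rho)$, this contradicts~\eqref{comm}, and the claim holds. If
$\mu$ were zero, the claim would give $R(\pi)\subset D$, where $f$ is
positive. So $\mu>0$.

Write $\hat r=A-A'$ as in the claim. Since $f(r)\ge\mu$, there is a
$\lambda\in(0,1]$ such that $W:=\lambda A-A'$ has $f(W)=\mu$. For
$g\in B(f,\rho)$,
\[
g(W)=\mu+(g-f)(\lambda A)-(g-f)(A')\ge\mu-(e^\rho-1)f(A')\ge0.
\]
Thus $W\in\Lambda_Z$. Also $\hat r-W\in C$, so by~\eqref{Fbounds} it is enough
to bound $F(Z+TW)$.

Let $\phi(t):=f_{Z+tW}(W)$. Then $\phi(0)=\mu$ and
$\phi'(t)=-\|W\|_{Z+tW}^2$. As long as $L_Z(tW)\le\rho/4$,
inequality~\eqref{tanh} gives
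\[
\|W\|_{Z+tW}\le\phi(t)/\epsilon\le\mu/\epsilon,
\]
and hence $L_Z(tW)\le t\mu/\epsilon$. Since $T\mu/\epsilon=\epsilon<\rho/4$
and $L_Z$ is continuous, these bounds hold on all of $[0,T]$. Therefore
\[
F(Z)-F(Z+TW)=\int_0^T\phi(t)\,\mathrm dt
\ge\int_0^T\Bigl(\mu-\frac{t\mu^2}{\epsilon^2}\Bigr)\mathrm dt
=\frac{\epsilon^2}2.\qedhere
\]
\end{proof}

\section{Schemes that switch rarely}\label{schemes}

Noise can carry $X_n$ out of $C$, where the barrier is infinite. The player
therefore keeps an auxiliary point $Z_k\in\inte C$ that follows $X_{s_k}$ with
the noise removed.

\begin{proposition}\label{upper}
Let $0<\rho<\rho(D)$. There is a scheme for which, on every play,
\[
N(n)\le\frac{\nu\log n}{\log\cosh(\rho/2)}+O(1),
\]
and for which $\dist(x_n,D)=O(n^{-1/2}\log^{3/2}n)$ a.s.\ against every
adversary.
\end{proposition}

\begin{proof}
Fix $Z_0\in\inte C$. At time $s_k$, with $Z=Z_k$, the player adopts a strategy
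satisfying~\eqref{free} for $f_Z$. For $n\ge s_k$ let $Y_n$ be the Euclidean
projection of $X_n-X_{s_k}$ on $\Lambda_Z$. Let $s_{k+1}$ be the first $n$
with $L_Z(Y_n)\ge\rho/2$. At that time Lemma~\ref{length} provides a point $Y$
of the segment $[Y_{n-1},Y_n]\subset\Lambda_Z$ with $L_Z(Y)=\rho/2$. Put
$Z_{k+1}:=Z_k+Y$.

The increments of $X_n$ are bounded and the projection is $1$--Lipschitz. So
the increments of $Y_n$ are bounded, and $|Z_k|=O(s_k)$ for $k\ge1$. By
Lemma~\ref{drop} and~\eqref{Fbounds},
\[
k\log\cosh(\rho/2)\le F(Z_0)-F(Z_k)\le\nu\log s_k+O(1).
\]
This proves the bound on $N(n)$.

For $s_k\le n<s_{k+1}$ we have $Z_k+Y_n\in C$, and $X_n-(Z_k+Y_n)$ equals
\[
-Z_0+\sum_{j<k}\bigl[(X_{s_{j+1}}-X_{s_j})-(Z_{j+1}-Z_j)\bigr]
+\bigl[(X_n-X_{s_k})-Y_n\bigr].
\]
The cone $\Lambda_{Z_j}$ contains $\hat r$ for every $r\in R(\pi)$, where
$\pi$ is the strategy adopted at $s_j$. So by Lemma~\ref{average} all the
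brackets are a.s.\ $O(e_n)$, uniformly. There are $O(\log n)$ of them. Hence
$\dist(X_n,C)=O(e_n\log n)$. Finally,
$n\dist(x_n,D)\le(1+\max_{x\in D}|x|)\dist(X_n,C)$.
\end{proof}

\begin{proposition}\label{uppercomm}
Let $0<\rho<\rho^\circ(D)$. There is a committed scheme with the same rate of
convergence and with $N(n)\le2\nu\coth^2(\rho/4)\log n+O(1)$.
\end{proposition}

\begin{proof}
At time $s_k$ take $\pi$ and $T$ from Lemma~\ref{dropcomm} with $Z=Z_k$, and
put $s_{k+1}:=s_k+\lceil T\rceil$. At time $s_{k+1}$ put
$Z_{k+1}:=Z_k+T\hat r$, where $r$ is a point of $R(\pi)$ nearest to the
average reward of the interval just ended. Then $F$ drops by at least
$\frac12\tanh^2(\rho/4)$ per switch and $|Z_k|=O(s_k)$, which gives the count.

For $s_k\le n<s_{k+1}$ we have $n-s_k<T$. By convexity,
$Z_k+(n-s_k)\hat r\in C$ for all $r\in R(\pi)$. The preceding proof of
convergence now applies with $Y_n=(n-s_k)\hat r$, where $r$ is given by
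Lemma~\ref{average}.
\end{proof}

The last scheme is Blackwell's, run on growing windows as in~\cite{milman}.

\begin{proposition}\label{slow}
Assume Blackwell's condition, and let $\varphi(n)\to\infty$. Then a scheme
with deterministic switching times approaches $D$ and has
$N(n)\le\varphi(n)\log n$ for large $n$.
\end{proposition}

\begin{proof}
For large $i$, choose nondecreasing integers $k_i\to\infty$ with $k_i\le i$
and $k_i\le\frac12\inf_{n\ge2^i}\varphi(n)$. Cut $[2^i,2^{i+1})$ into $k_i$
nearly equal intervals, whose endpoints are the switching times. The bound on
$N(n)$ follows. The numbers $\alpha_k:=1-s_k/s_{k+1}$ satisfy $\alpha_k\to0$,
$\sum\alpha_k=\infty$ and $e_{s_{k+1}}/s_{k+1}=o(\alpha_k)$.

At time $s_k$ let $z$ be the point of $D$ nearest to $x_{s_k}$, and adopt a
$\pi$ with $\langle r-z,x_{s_k}-z\rangle\le0$ for all $r\in R(\pi)$. By
Lemma~\ref{average},
$x_{s_{k+1}}=(1-\alpha_k)x_{s_k}+\alpha_kr+o(\alpha_k)$ for one such $r$. So
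\[
\dist(x_{s_{k+1}},D)^2\le(1-\alpha_k)\dist(x_{s_k},D)^2+o(\alpha_k),
\]
and $\dist(x_{s_k},D)\to0$. Between switches $x_n$ moves by $O(\alpha_k)$.
\end{proof}

\section{The number of switches}\label{number}

If $f$ is positive on $D$ and $x_n$ approaches $D$, then $f(X_n)$ must grow
linearly. We show that the adversary can stop it from growing by much more
than the factor $e^\rho$ while the player holds one strategy.

Let $n_i:=2^{2^i}$. Cut time at the switching times and at the $n_i$, and call
the resulting intervals \emph{pieces}. Every piece is finite, and
$N(n)+O(\log\log n)$ pieces begin before time $n$.

\begin{lemma}\label{piece}
Fix a scheme and $\delta>0$. Let $\rho>\rho(D_{2\delta})$, or only
$\rho>\rho^\circ(D_{2\delta})$ if the scheme is committed. There are an affine
$f$, positive on $D_{2\delta}$, and a strategy for the adversary to hold on
each piece $[a,b]$, chosen at time $a$, with the following property. Let
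$0<\varepsilon<1$. Suppose that for all $n\in[a,b]$ the conclusion of
Lemma~\ref{average} holds, $x_n\in D_\delta$ and $e_n\le\varepsilon\delta n$.
Then
\[
(1-\varepsilon)f(X_n)\le e^\rho f(X_a)\quad\text{for all }n\in[a,b].
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the strategy held on the piece. The adversary can compute it from
the history. Say that he \emph{plays} $r\in R(\pi)$ if he holds a $\pi^a$ with
$\bar\kappa(\pi,\pi^a)=r$. An affine $h$ that is nonnegative on $D_{2\delta}$
is at least $\delta|\nabla h|$ on $D_\delta$, so
$|\nabla h|e_n\le\varepsilon h(X_n)$. If the adversary plays $r$,
Lemma~\ref{average} therefore gives
\begin{equation}\label{star}
(1-\varepsilon)h(X_n)\le h(X_a)+(n-a)h(r).
\end{equation}

In the first case, take an $f$ for which~\eqref{free}, with target
$D_{2\delta}$, fails for every strategy. There are $g$ and $r\in R(\pi)$ with
$f\le g\le e^\rho f$ on $D_{2\delta}$ and $g(r)<0$. The adversary plays $r$.
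By~\eqref{star},
\[
(1-\varepsilon)f(X_n)\le(1-\varepsilon)g(X_n)\le g(X_a)\le e^\rho f(X_a).
\]

In the committed case, take an $f$ for which~\eqref{comm} always fails. There
are $g$ with the same bounds and $r,r'\in R(\pi)$ such that
$f(r')+(g-f)(r)<0$. The adversary knows $b$ at time $a$. If
$(b-a)f(r')\le(g-f)(X_a)$, he plays $r'$. Since $(g-f)(X_a)\ge0$,
inequality~\eqref{star} with $h=f$ gives
$(1-\varepsilon)f(X_n)\le g(X_a)\le e^\rho f(X_a)$. Otherwise he plays $r$,
and~\eqref{star} with $h=g-f$ gives
\[
(1-\varepsilon)(g-f)(X_b)<(g-f)(X_a)-(b-a)f(r')<0.
\]
This contradicts $x_b\in D_\delta$, so the second alternative does not occur
under the hypotheses.
\end{proof}

\begin{proposition}\label{lower}
Let a scheme approach $D$. Let $\rho>\rho(D)$, or only $\rho>\rho^\circ(D)$ if
the scheme is committed. Then some adversary forces
$\liminf N(n)/\log n\ge1/\rho$ a.s.
\end{proposition}

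\begin{proof}
By Lemma~\ref{thicken}, Lemma~\ref{piece} applies for some $\delta>0$. Let the
adversary follow it. Almost surely, for each $\varepsilon$, its hypotheses
hold on all but finitely many pieces. Since $f$ has a positive minimum on
$D_\delta$,
\[
\log n-O(1)\le\log f(X_n)
\le\bigl(\rho-\log(1-\varepsilon)\bigr)N(n)+O(\log\log n).
\]
Let $\varepsilon\to0$.
\end{proof}

\begin{proposition}\label{gap}
Let $D$ be semialgebraic, and let a scheme guarantee
$\dist(x_n,D)=O(n^{-\alpha})$ a.s.\ against every adversary, where $\alpha>0$.
Suppose that $\rho(D)=0$, or only that $\rho^\circ(D)=0$ if the scheme is
committed. Then there are a $\gamma>0$ and an adversary who forces
$N(n)\ge n^\gamma$ for all large $n$, a.s.
\end{proposition}

\begin{proof}
We write the proof for $\rho$; the other case is identical. The function
$\delta\mapsto e^{\rho(D_{2\delta})}-1$ tends to zero with $\delta$, by
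Lemma~\ref{thicken}. It is semialgebraic by the Tarski--Seidenberg theorem,
since $\bar\kappa$ is rational. Such a function is bounded near zero by a
positive power of $\delta$~\cite{bcr}. So there is a $\tau\in(0,1)$ with
$\rho(D_{2\delta})<\delta^\tau$ for all small $\delta$.

Fix $0<\beta<\min(\alpha,1/4)$. On the window $[n_i,n_{i+1}]$, with $i$ large,
the adversary follows Lemma~\ref{piece} with $\delta=n_i^{-\beta}$ and
$\rho=\varepsilon=\delta^\tau$. Since $\beta<\alpha$ and
$\varepsilon\delta\ge n_i^{-2\beta}$, its hypotheses hold a.s.\ in all late
windows. As $f\ge\delta|\nabla f|$ on $D_\delta$, any two values of $f$ there
have ratio at most $1+\diam(D_\delta)/\delta$. Recall that $n_{i+1}=n_i^2$. If
a late window has $J$ pieces, then
\[
3\delta^\tau J\ge\log\frac{f(X_{n_{i+1}})}{f(X_{n_i})}
\ge\log n_i-\log\Bigl(1+\frac{\diam D_\delta}\delta\Bigr)\ge\frac12\log n_i.
\]
Thus $N(n_{i+1})\ge J-1\ge n_i^{\beta\tau}$. Since $n_{i+2}=n_i^4$, the result
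follows with $\gamma=\beta\tau/4$.
\end{proof}

\emph{Hidden randomization.}\ \ So far the adversary has known the current
strategy. The bound $1/\rho(D)$ does not depend on this.

\begin{proposition}\label{hidden}
Let $\rho>\rho(D)$. There is one adversary against whom every scheme, even one
that chooses its strategies and switching times by private lotteries,
satisfies $\liminf N(n)/\log n\ge1/\rho$ a.s.\ on the event
$\{\dist(x_n,D)\to0\}$.
\end{proposition}

\begin{proof}
Lemma~\ref{average} still holds, with the lotteries included in the
filtration. By compactness there are a positive $f$, a $c>0$ and pairs
$(g_j,\pi^a_j)$, $1\le j\le m$, with $g_j\in B(f,\rho)$, such that every $\pi$
has $g_j(\bar\kappa(\pi,\pi_j^a))<-2c$ for some $j$.

Divide time into the blocks $[k^3,(k+1)^3)$. The adversary plays \emph{runs}
of blocks, taking the indices $j$ in cyclic order and holding $\pi^a_j$ during
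a run. Call the value of $g_j$ at the average reward of a block its
\emph{score}. If the first score of a run exceeds $-c$, the run ends there and
is \emph{short}. Otherwise it is \emph{long}, and it ends with its first block
of positive score.

Blocks near time $n$ are much longer than $e_n$. So a late block without a
switch has score $g_j(\bar\kappa(\pi,\pi_j^a))+o(1)$. Hence every late long
run that ends contains a switch, and so do any $m$ consecutive late short
runs. Up to time $n$ there are thus at most $N(n)+O(1)$ long runs, and
$O(N(n)+1)$ runs in all.

Suppose that $\dist(x_n,D)\to0$. Within a single block, $\log f(X_t)$ changes
by $o(1)$. Over the blocks of a long run that precede its last or current
block, $g_j(X_t)$ does not increase in total, so $\log f(X_t)$ grows by at
most $\rho+o(1)$. Summing over runs gives $\log n\le(\rho+o(1))N(n)+O(1)$.
\end{proof}

We can now state the main result.

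\begin{theorem}\label{main}
Let $D$ be a nonempty compact convex set.
\begin{itemize}
\item[(a)] If $\rho(D)=\infty$, then a single strategy approaches $D$.
\item[(b)] If $0<\rho(D)<\infty$, then
\[
\frac1{\rho(D)}\le\sigma(D)\le\frac{\dim D+1}{\log\cosh(\rho(D)/2)}.
\]
Moreover, $O(\log n)$ switches give $\dist(x_n,D)=O(n^{-1/2}\log^{3/2}n)$ a.s.
\item[(c)] If $\rho(D)=0$, then every scheme that approaches $D$ has
$\limsup N(n)/\log n=\infty$ a.s.\ against some adversary. Under Blackwell's
condition, $\varphi(n)\log n$ switches suffice for any $\varphi(n)\to\infty$.
If $D$ is semialgebraic, every polynomial rate of convergence requires
polynomially many switches.
\end{itemize}
The same holds for committed schemes, with $\rho^\circ$ and $\sigma^\circ$ in
place of $\rho$ and $\sigma$, and with the upper bound
$2(\dim D+1)\coth^2(\rho^\circ(D)/4)$ in~(b).
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{infinite} and~\ref{average}. Part (b)
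follows from Propositions~\ref{upper}, \ref{uppercomm} and~\ref{lower}. The
last two claims of (c) are Propositions~\ref{slow} and~\ref{gap}.

For the first claim of (c), the adversary proceeds in stages. In stage $j$ he
plays as in Proposition~\ref{lower} with $\rho=1/(j+1)$, until the next $n_i$
with $N(n_i)\ge j\log n_i$. The proof of that proposition is unaffected by a
finite initial stretch of play. Applied to the adversary who never leaves
stage $j$, it shows that this stage ends a.s.
\end{proof}

\section{Examples}\label{examples}

All the examples have a single state, so strategies are mixed actions. We note
first that the strict separation assumed in~\cite{kamal} does not exclude
case~(c). It holds for $\kappa=2u+v$ with $u,v\in\{-1,1\}$ and $D=\{0\}$. Yet
no $R(\pi)$ lies in the affine hull of $D$, so $\rho(D)=0$.

\emph{The lower bound and the cost of commitment.}\ \ Fix $\gamma>0$. Let
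$U^p=\{1,2\}$ and $U^a=\{0,1,2\}$. Let $\kappa(1,1)=(-1,e^\gamma)$ and
$\kappa(2,2)=(e^\gamma,-1)$, and let the other rewards be zero. The target is
$D=\{y\in\R^2_+:y_1+y_2\le e^\gamma\}$.

\begin{proposition}
In this game $\rho(D)=\gamma$, $\sigma(D)=1/\gamma$ and $\rho^\circ(D)=0$.
\end{proposition}

\begin{proof}
Take $f=y_1+y_2+t$ with $t>0$. A mixed action gives weight $\lambda\ge1/2$ to
some action, say to $1$. Let $r=\lambda(-1,e^\gamma)$, $r'=0$ and
$g=f+(e^\rho-1)y_1\in B(f,\rho)$. Then
\[
g(r)=t-\lambda(e^\rho-e^\gamma),\qquad f(r')+(g-f)(r)=t-\lambda(e^\rho-1).
\]
Taking $t$ small shows that $\rho(D)\le\gamma$ and $\rho^\circ(D)=0$.

Let the player hold action $1$ until the first coordinate of the total reward
is negative, then action $2$ until the second is negative, and so on. Both
coordinates stay at least $-1$, so $D$ is approached. Let $z_k$ be their sum
at the $k$th switch. Each nonzero reward adds $e^\gamma-1$ to the sum, so
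$z_1>0$ and $z_k=O(s_k)$. At the $k$th switch one coordinate is negative, so
the other exceeds $z_k$. More than $z_k$ nonzero rewards are thus needed
before the next switch, and $z_{k+1}\ge e^\gamma z_k$. Hence
$\sigma(D)\le1/\gamma$. Theorem~\ref{main} gives
$1/\gamma\le1/\rho(D)\le\sigma(D)$, so equality holds throughout.
\end{proof}

In this game a polynomial rate of convergence is available with $O(\log n)$
switches, while a committed scheme needs polynomially many.

\emph{The upper bound.}\ \ For small $\rho(D)$ the upper bound in
Theorem~\ref{main}(b) is about $8(d+1)/\rho(D)^2$. Both the square and the
factor $d$ are needed. Fix $m\ge1$ and $0<\delta\le1/20$, and let $d=2m$. The
player chooses $u\in\{-1,1\}^m$. The adversary chooses $(i,v)$ with
$1\le i\le m$ and $v=\pm1$. The two coordinates $(i,\pm)$ of the reward are
$\delta+(u_i\mp1)v$, and the others are zero. The target is the simplex
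$D=\{y\in\R^d_+:\sum_jy_j\le3\}$.

\begin{proposition}
In this game $\rho(D)\ge\delta/3$ and $\sigma(D)\ge m/(300\delta^2)$. Hence
$\sigma(D)\ge d/(5400\rho(D)^2)$.
\end{proposition}

\begin{proof}
Write $\bar u_i$ for the mean of $u_i$ under the player's mixed action. Given
positive weights on the facets, choose
$\bar u_i=(w_{i+}-w_{i-})/(w_{i+}+w_{i-})$. No reward violates the last facet.
Against $(i,v)$, the left side of~\eqref{simplex} is at least
$(\delta-2(e^\rho-1))(w_{i+}+w_{i-})$, and it is concave in $r$. Thus
$\rho(D)\ge\log(1+\delta/2)\ge\delta/3$.

For the second bound we apply the one dimensional adversary of Chen et
al~\cite{chen} to each index in turn. In round $k$ put $T=16^k$ and
$M=\lceil10\delta T\rceil$. The round consists of one \emph{attack} on each
$i$, during which the adversary plays only $(i,\pm1)$. Let $W$ and $G$ be the
sums of $v$ and of $\bar u_iv$ since the attack began. At its start and at
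each switch, the adversary picks $v$ with $v(W/M-\bar u_i)\ge0$ and holds it.
The attack ends after $T$ steps, or earlier if $|W|=M$.

Suppose that the switches cut an attack into $J$ intervals, of lengths
$\ell_j$. On the $j$th interval $2MG-W^2$ falls by at least $\ell_j^2$. So at
the end $G\le(W^2-\sum_j\ell_j^2)/(2M)$. This gives $G\le M/2$ and
\begin{equation}\label{attack}
G-|W|\le-\frac{|W|}2-\frac{\sum_j\ell_j^2}{2M}
\le-\min\Bigl\{\frac M2,\frac{T^2}{2MJ}\Bigr\}.
\end{equation}
The attack ends by time $2mT$. Replacing $u_i$ by $\bar u_i$ throughout
changes the total reward by a martingale, which is then a.s.\ $o(T)$. After
this replacement, the attack adds at most $\delta T+G\mp W\le1.6M$ to the
coordinates $(i,\pm)$. The earlier attacks have added at most $1.6M/15+o(T)$
to each. Since $\delta T\le M/10$, one of these two coordinates of the total
reward is at most $0.21M+G-|W|+o(T)$.

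If $D$ is approached, this must be at least $-o(T)$. So $G-|W|\ge-M/4$ in all
late attacks. By~\eqref{attack}, $J\ge2T^2/M^2$, which tends to
$1/(50\delta^2)\ge8$. Every late attack thus contains at least
$1/(100\delta^2)$ switches. There are $m$ attacks per round, so
$\sigma(D)\ge m/(100\delta^2\log16)\ge m/(300\delta^2)$.
\end{proof}

\emph{Regret.}\ \ Consider losses $\ell(u,v)\in[0,1]$. Having no external
regret means approaching $D=[0,1]^{U^p}$ with the reward
$(\ell(i,v)-\ell(u,v))_{i\in U^p}$. Call an action dominant if it minimizes
$\ell(\cdot,v)$ for every $v$. Case~(b) never occurs for this target.

\begin{proposition}
Here $\rho(D)=\infty$ if some action is dominant, and $\rho(D)=0$ otherwise.
\end{proposition}

\begin{proof}
The first claim follows from Lemma~\ref{infinite}. Suppose that no action is
dominant. Then some fully mixed $q$ has two best replies $i,j$ with different
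loss rows. Otherwise the best row would be locally constant, hence constant,
on the fully mixed $q$, and it would be dominant.

Suppose that $0<\rho<\rho(D)$. Apply~\eqref{free} to $f=y_i+y_j+t$ and let
$t\to0$. We obtain a mixed action whose mean reward $r$ against each $v$
satisfies
\[
r_i+r_j\ge0,\qquad e^\rho r_i+r_j\ge0,\qquad r_i+e^\rho r_j\ge0.
\]
The $q$--average of $r_i+r_j$ is at most zero, since $i$ and $j$ are best
replies. So $r_i+r_j=0$ for each $v$, and then $r_i=r_j=0$. The two rows are
therefore equal, a contradiction.
\end{proof}

\section{Conclusion}\label{conclusion}

The number $\rho(D)$ decides whether a convex target needs no switches, order
$\log n$ switches, or more, and it controls the constant from both sides.
Several questions remain.

\emph{Fixed schedules.}\ \ The holding times of Proposition~\ref{uppercomm}
depend on the past. We do not know whether $\rho^\circ(D)>0$ already allows a
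deterministic geometric sequence of switching times.

\emph{Computation.}\ \ For semialgebraic targets and algebraic data, each of
the three cases of Theorem~\ref{main} is a first order statement about the
reals, and so is decidable. The complexity of deciding it is open, even for
simplices.

\emph{Weaker hypotheses.}\ \ A non--convex target has no cone to carry the
barrier. Without irreducibility, $R(\pi)$ need not depend continuously on
$\pi$, and Lemma~\ref{average} is no longer uniform. Both extensions seem to
need a different invariant.

\begin{thebibliography}{99}

\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and Cs.~Szepesv\'ari, Improved
algorithms for linear stochastic bandits, \emph{NIPS}, 2011.

\bibitem{abh} J.~Abernethy, P.~L.~Bartlett and E.~Hazan, Blackwell
approachability and low-regret learning are equivalent, arXiv:1011.1936.

\bibitem{ahr} J.~Abernethy, E.~Hazan and A.~Rakhlin, Competing in the dark: an
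efficient algorithm for bandit linear optimization, \emph{COLT}, 2008.

\bibitem{altschuler} J.~Altschuler and K.~Talwar, Online learning over a
finite action set with limited switching, arXiv:1803.01548.

\bibitem{barlow} R.~E.~Barlow, A.~W.~Marshall and F.~Proschan, Properties of
probability distributions with monotone hazard rate, \emph{Ann. Math.
Statist.} 34 (1963), 375--389.

\bibitem{blackwell} D.~Blackwell, An analog of the minimax theorem for vector
payoffs, \emph{Pacific J. Math.} 6 (1956), 1--8.

\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic
Geometry}, Springer, 1998.

\bibitem{chen} L.~Chen, Q.~Yu, H.~Lawrence and A.~Karbasi, Minimax regret of
switching-constrained online convex optimization: no phase transition,
arXiv:1910.10873.

\bibitem{guler} O.~G\"uler, Barrier functions in interior point methods,
\emph{Math. Oper. Res.} 21 (1996), 860--885.

\bibitem{heemels} W.~P.~M.~H.~Heemels, K.~H.~Johansson and P.~Tabuada, An
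introduction to event-triggered and self-triggered control, \emph{IEEE CDC},
2012.

\bibitem{kalathil} D.~Kalathil, V.~S.~Borkar and R.~Jain, Approachability in
Stackelberg stochastic games with vector costs, arXiv:1411.0728.

\bibitem{kamal} S.~Kamal, A vector minmax problem for controlled Markov
chains, arXiv preprint, November 2010.

\bibitem{mannor} S.~Mannor and J.~N.~Tsitsiklis, On the empirical state-action
frequencies in Markov decision processes under general policies, \emph{Math.
Oper. Res.} 30 (2005), 545--561.

\bibitem{milman} E.~Milman, Approachable sets of vector payoffs in stochastic
games, \emph{Games Econom. Behav.} 56 (2006), 135--147.

\bibitem{nesterov} Yu.~Nesterov and A.~Nemirovskii, \emph{Interior-Point
Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{prekopa} A.~Pr\'ekopa, On logarithmic concave measures and functions,
\emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

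\bibitem{sherman} U.~Sherman and T.~Koren, Lazy OCO: online convex
optimization on a switching budget, arXiv:2102.03803.

\bibitem{shimkin} N.~Shimkin and A.~Shwartz, Guaranteed performance regions in
Markovian systems with competing decision makers, \emph{IEEE Trans. Automat.
Control} 38 (1993), 84--95.

\end{thebibliography}

\end{document}
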